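# THE REMAINDER IN THE ASYMPTOTIC LINEARITY OF REGRESSION L-ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An L-estimate in the linear quantile regression model is a weighted integral of regression quantiles, each of which has a Bahadur remainder of order $n^{-3/4}$. We assume a bounded random design of fixed dimension, smooth quantile coefficients, and a score function of locally bounded variation matched to the tails. We prove that the remainder of the integral is $\mathcal O_P(1/n)$, identify it up to $\mathcal O_P(n^{-1-\delta})$, and find its limit law. The errors may be non-integrable, the score untrimmed and the design discrete. For trimmed scores and positive asymptotic variance we obtain a Berry–Esseen bound of order $n^{-1/2}$. If in addition the model has an intercept and the covariates satisfy Cramér's condition, we obtain a one-term Edgeworth expansion.

*Keywords:* L-estimates, regression quantiles, asymptotic linearity, Vervaat process, Edgeworth expansion.

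## 1. Assumptions and main results

Let $(x_1,Y_1),\dots,(x_n,Y_n)$ be independent copies of $(x,Y)\in\mathbb R^p\times\mathbb R$, where $Y=x'\beta(U)$ and $U$ is uniform on $(0,1)$ and independent of $x$. The regression quantile $\hat\beta(\tau)$ of Koenker and Bassett [12] minimizes
$$\sum_{i=1}^n(x_i'b-Y_i)^+-n\tau\bar x'b,\qquad \bar x=\frac1n\sum_{i=1}^n x_i .$$
Ties are broken by any measurable rule depending only on the set of minimizers. We study the L-estimate of Koenker and Portnoy [13] and its target,
$$L_n=\int_0^1J(\tau)\hat\beta(\tau)\,d\tau,\qquad \mu=\int_0^1J(\tau)\beta(\tau)\,d\tau ,$$
with $L_n=0$ if the $x_i$ do not span $\mathbb R^p$. For $p=1$ and $x=1$, Hönschová and Rublík [8] proved that $L_n$ is linear up to $\mathcal O_P(1/n)$, even for non-integrable $Y$. We show that this order persists in regression, and we determine the remainder. In the following conditions a dot denotes a derivative and $K$ is a constant.

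**(A1)** The vector $x$ is bounded and $\Sigma=Exx'$ is positive definite.

**(A2)** The function $\beta$ is three times continuously differentiable and $q=|\dot\beta|>0$. For all $\tau\in(0,1)$ and all $x$ in the support of the design,
$$x'\dot\beta(\tau)\ge \frac{q(\tau)}K,\qquad |\ddot\beta(\tau)|\le \frac{Kq(\tau)}{\tau(1-\tau)},\qquad |\dddot\beta(\tau)|\le \frac{Kq(\tau)}{\tau^2(1-\tau)^2}.$$

**(A3)** There is $\varepsilon>0$ such that for $0<t\le 1/4$
$$q(t)\Big(\int_0^{2t}|J(\tau)|\,d\tau+t\operatorname{var}_{[t,2t]}J\Big)\le Kt^{\varepsilon},$$
where var is the total variation. The same holds for $q(1-\cdot)$ and $J(1-\cdot)$.

The next condition is needed only for the Edgeworth expansion.

**(C)** $x=(1,w')'$ and $\limsup_{|\theta|\to\infty}|Ee^{i\theta'w}|<1$.

The conditional density of $Y$ at its $\tau$-quantile is $f_x(\tau)=1/(x'\dot\beta(\tau))$. Suppressing the argument $\tau$, put
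$$D=E[f_x\,xx'],\qquad H[v,\tilde v]=-E\big[f_x^3\,(x'\ddot\beta)(x'v)(x'\tilde v)\,x\big],\qquad H[v]=H[v,v].$$
Let $Z_i=(x_i,U_i)$ have law $P$. For $z=(x,u)$ define a function and a matrix-valued measure by
$$\Delta_z(\tau)=D(\tau)^{-1}x\big(\tau-1\{u<\tau\}-\tfrac12 1\{u=\tau\}\big),\qquad M_z(d\tau)=f_x(u)xx'\,\delta_u(d\tau)-D(\tau)\,d\tau .$$
Their averages over $Z_1,\dots,Z_n$ are denoted by $\Delta_n$ and $M_n$. Finally, put
$$\psi(z)=\int_0^1J\Delta_z\,d\tau,\qquad g(z,\tilde z)=-\int_0^1JD^{-1}\Big\{M_z(d\tau)\Delta_{\tilde z}(\tau)+\tfrac12H[\Delta_z,\Delta_{\tilde z}]\,d\tau\Big\}.\tag{1}$$

**THEOREM 1.** *Assume (A1)–(A3) and write*
$$R_n=L_n-\mu-\frac1n\sum_{i=1}^n\psi(Z_i),\qquad Q_n=\frac1{n^2}\sum_{i,k=1}^ng(Z_i,Z_k).$$

*(I) There is $\delta>0$ such that*
$$R_n=Q_n+\mathcal O_P(n^{-1-\delta}).\tag{2}$$
*The error bound holds for the supremum over all $J$ satisfying (A3) with given $K$ and $\varepsilon$.*

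*(II) $R_n=\mathcal O_P(1/n)$. More precisely, let $\mathcal W_1,\mathcal W_2$ be the single and double Wiener–Itô integrals for a white noise with intensity $P$. Then, in distribution,*
$$\big(\sqrt n(L_n-\mu),\,nR_n\big)\to\big(\mathcal W_1(\psi),\,\mathcal W_2(g)+\kappa\big),\tag{3}$$
*where*
$$\kappa=\int_0^1JD^{-1}E\Big[\Big\{(\tfrac12-\tau)f_x\,x'D^{-1}x+\tfrac12\tau(1-\tau)f_x^3(x'\ddot\beta)\,x'D^{-1}\Sigma D^{-1}x\Big\}x\Big]d\tau .$$
*If $J$ is not zero almost everywhere and the support of $x$ is not contained in $p$ lines through the origin, then $\mathcal W_2(g)$ is not constant. The order $1/n$ is then exact, even after recentring.*

**THEOREM 2.** *Assume (A1) and (A2). Let $J$ have bounded variation and vanish near $0$ and $1$. Let $v\in\mathbb R^p$ satisfy $\sigma^2=E(v'\psi(Z_1))^2>0$, and put $\Phi_n(y)=\Pr(\sqrt n\,v'(L_n-\mu)\le\sigma y)$. Let $\Phi$ be the standard normal distribution function.*

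*(I) $\sup_y|\Phi_n(y)-\Phi(y)|=\mathcal O(n^{-1/2})$.*

*(II) If (C) also holds, then uniformly in $y$*
$$\Phi_n(y)=\Phi(y)-\frac{\dot\Phi(y)}{\sqrt n}\Big\{\frac{v'\kappa}\sigma+\frac{k_3}{6\sigma^3}(y^2-1)\Big\}+o(n^{-1/2}),\tag{4}$$
*where $k_3=E(v'\psi(Z_1))^3+6E[v'\psi(Z_1)\,v'\psi(Z_2)\,v'g(Z_1,Z_2)]$.*

Condition (A2) holds in linear location-scale models with scale bounded away from zero and normal, logistic, Pareto or Student errors, for any positive number of degrees of freedom. Given (A2), the tail conditions (A3) and (A4) of [8] imply our (A3). In particular, the untrimmed efficient scores for Cauchy errors are covered. However, [8] needs no density, so Theorem 1 does not contain that result.

In one sample, integration by parts turns $Q_n$ into $-\frac12\int q\,\alpha_n^2\,dJ$, where $\alpha_n$ is the centred empirical distribution function of the $U_i$. Regression produces a new term. Let $x=(1,w)'$ with $Ew=Ew^3=0$ and $Ew^2=1$, let the errors be i.i.d., and let $J$ be trimmed. The same integration by parts shows that the slope component of $nR_n$ tends to
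$$-\int qB_0B_1\,dJ+N\int JqB_0\,d\tau+\sqrt{\operatorname{Var}w^2}\int JqB_1\,dW .$$
Here the Brownian bridges $B_0,B_1$, the standard normal variable $N$ and the Brownian motion $W$ are independent. The limit of the regression quantile process involves only $B_0$ and $B_1$, so it does not determine the remainder.

One-sample results of order $1/n$ rest on the fact that the quantile function is the inverse of the distribution function; see Vervaat [17], Jurečková and Sen [10], the paper [8], and Beare and Kaji [1]. Regression slopes have no such description. The representations of $L_n$ in [13], in Gutenbrunner and Jurečková [7] and in [10] come from linearizing the regression quantile process uniformly in $\tau$. This cannot give more than $n^{-3/4}$, the exact order at a single level (Knight [11]), and we know of no better published bound for $R_n$ in general designs.

Portnoy [16] obtained a nearly root-$n$ Gaussian coupling of the regression quantile process on compact sets of levels, under a Cramér-type condition on the design. That coupling does not describe the difference between $L_n$ and its linear term. Franguridi, Gafarov and Wüthrich [6] studied the bias of order $1/n$ at a single level, and Omelka [15] proved a two-term expansion for regression M-estimators. The main contribution here is the expansion (2) for integrated regression quantiles, with no trimming and no non-lattice assumption.

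Two ideas in the proof come from stochastic analysis. Integration along a curve smooths a rough function, as in Davie [4] and Catellier and Gubinelli [3], and this gives the order $1/n$ up to logarithms. To remove them we split local errors into conditional means and fluctuations, in the spirit of Lê [14]. The means are computed through the dual variables of [7].

## 2. Proofs

Below, $K$ and $c$ are positive constants whose values may change. A sequence is *negligible* if it is $\mathcal O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $A\prec B$, or $A=\mathcal O_\prec(B)$, if for some $K$, w.o.p., $|A|\le(\log n)^KB$ for all values of the running parameters.

Before taking an expectation, we truncate each variable at its established w.o.p. bound. By Markov's inequality, an event of negligible probability has w.o.p. negligible conditional probability. Hence relations valid w.o.p. pass to expectations and conditional expectations with negligible errors.

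Put
$$\eta=n^{-1/(216p)},\qquad c_0=\frac1{216p(p+4)},$$
and let $a\in(0,c_0/6]$ be a constant to be fixed later. Define $\hat\Delta=\hat\beta-\beta$, $r=D(\hat\Delta-\Delta_n)$ and the vector measure
$$\nu_n(d\tau)=r(\tau)\,d\tau+M_n(d\tau)\Delta_n(\tau)+\tfrac12H[\Delta_n(\tau)]\,d\tau .$$
Then $R_n-Q_n=\int JD^{-1}d\nu_n$.

Replacing $(Y,U)$ by $(-Y,1-U)$ exchanges the two halves of $(0,1)$. It therefore suffices to consider the blocks $T=[t,2t]$, $t=1/4,1/8,\dots$. Let $\|\nu_n\|_T$ be the supremum of $|\nu_n(I)|$ over intervals $I\subset T$. By (A2), $q\asymp q(t)$ on $[t/2,3t]$. By (A3), the supremum and the variation of $JD^{-1}$ on $T$ are at most $Kt^{\varepsilon-1}$. Consequently
$$\Big|\int_TJD^{-1}d\nu_n\Big|\le Kt^{\varepsilon-1}\|\nu_n\|_T.\tag{5}$$

Rescaling $Y$ does not change $\nu_n$. In Lemmas 1–6 we therefore take $q(t)=1$. We also assume $t\ge n^{-1+a}$ and put $h=\sqrt{t/n}$. All bounds are uniform in $t$.

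Let $F_x$ be the conditional distribution function of $Y$, and let $P_n$ be the empirical law of the $Z_i$. Put
$$S_n(b)=P_n[x1\{Y\le x'b\}],\qquad S(b)=E[xF_x(x'b)],\qquad G=S_n-S,$$
$$M_n(I,z)=(P_n-P)\big[f_x(U^z)\,xx'\,1\{U^z\in I\}\big],\qquad U^z=F_x(Y-x'z),\quad z\in\mathbb R^p.$$
Thus $M_n(I,0)=M_n(I)$.

Let $\mathcal N=\{\beta(\tau)+z:\tau\in T,\ |z|\le ct\}$ with $c$ small. For $b\in\mathcal N$ we have $F_x(x'b)\in[t/2,3t]$. At $x'b$ the first derivative of $F_x$ lies in $[c,K]$, and the next two are bounded by $K/t$ and $K/t^2$. At $\beta(\tau)$ the map $S$ has value $\tau Ex$ and derivatives $D$ and $H$. Moreover,
$$(b-\tilde b)'(S(b)-S(\tilde b))\ge c|b-\tilde b|^2,\qquad b,\tilde b\in\mathcal N.\tag{6}$$

**LEMMA 1.** *For $b,\tilde b\in\mathcal N$, $|z|\le ct$ and intervals $I\subset T$,*
$$G(b)\prec h,\qquad G(b)-G(\tilde b)\prec\sqrt{|b-\tilde b|/n}+1/n,$$
$$M_n(I,z)\prec\sqrt{|I|/n}+1/n,\qquad M_n(I,z)-M_n(I)\prec\sqrt{|z|/n}+1/n .$$
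*Also $\bar x-Ex\prec n^{-1/2}$, and the number of $U_i$ in an interval of length $s\ge1/n$ is $\prec ns$.*

*Proof.* Suppose that a uniformly bounded class of functions $\varphi$ is covered by $n^K$ brackets of $L^1(P)$-size $1/n$. Bernstein's inequality at the ends of the brackets gives
$$(P_n-P)\varphi\prec\sqrt{P\varphi^2/n}+1/n.\tag{7}$$
Each function in the lemma is a bounded factor times the indicator of an interval for $U$, or a difference of two such functions. The factor and the endpoints are Lipschitz in finitely many parameters, with constants at most $K/t$. A polynomially fine grid therefore supplies the brackets. The second moments in the four displayed cases are at most $Kt$, $K|b-\tilde b|$, $K|I|$ and $K(|z|+t|z|^2/t^2)\le K|z|$. $\square$

Introduce the convex function
$$V(y)=\sup_b\Big\{y'b-\sum_i(x_i'b-Y_i)^+\Big\}.$$
Its subdifferential $\partial V(y)$ is the set of maximizers, so $\hat\beta(\tau)\in\partial V(n\tau\bar x)$. We have $b\in\partial V(y)$ exactly when
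$$y=\sum_ia_ix_i\quad\text{for some } a_i \text{ with}\quad 1\{Y_i<x_i'b\}\le a_i\le1\{Y_i\le x_i'b\}.\tag{8}$$
Almost surely no hyperplane $Y=x'b$ contains more than $p$ observations. Hence (8) implies $|nS_n(b)-y|\le K$. Call $y$ *admissible for* $\tau\in T$ if $|y-n\tau\bar x|\le nh$.

**LEMMA 2.** *(I) W.o.p., $\partial V(y)$ is non-empty for all admissible $y$. If $y,\tilde y$ are admissible for $\tau$, $b\in\partial V(y)$ and $\tilde b\in\partial V(\tilde y)$, then $b-\beta(\tau)\prec h$ and*
$$n(b-\tilde b)-D(\tau)^{-1}(y-\tilde y)\prec1+|y-\tilde y|^{1/2}.\tag{9}$$

*(II) On $T$,*
$$r=-\{G(\beta+\hat\Delta)-G(\beta)\}+\mathcal O_\prec(1/n)\prec\sqrt{h/n}.\tag{10}$$
*The increments of $\hat\Delta$ and $\Delta_n$ over distances at most $s\in[1/n,t]$ are $\prec\sqrt{s/n}$.*

*Proof.* By (6) and Lemma 1, $z'(S_n(\beta(\tau)+z)-y/n)>0$ on a sphere $|z|=h(\log n)^K\le ct$. By convexity the maximizers exist and lie inside this sphere.

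For admissible $y,\tilde y$, even at different levels,
$$n(S(b)-S(\tilde b))=y-\tilde y+\mathcal O_\prec\big(1+(n|b-\tilde b|)^{1/2}\big).$$
With (6) this gives $n|b-\tilde b|\prec1+|y-\tilde y|$. At a common level,
$$S(b)-S(\tilde b)=(D+\mathcal O_\prec(h/t))(b-\tilde b),\qquad |y-\tilde y|\,h/t\le2 .$$
This proves (9).

Since $h^2/t=1/n$, Taylor's formula gives
$$D\hat\Delta=\tau(\bar x-Ex)-G(\hat\beta)+\mathcal O_\prec(1/n),\qquad D\Delta_n=\tau(\bar x-Ex)-G(\beta)+\mathcal O(1/n).$$
Subtraction yields (10). The increments of $\beta$ and $\hat\beta$ are $\prec s$, those of $D^{-1}$ are at most $Ks/t$, and $hs/t\le\sqrt{s/n}$. The last assertion now follows from Lemma 1. $\square$

**LEMMA 3.** *For intervals $I\subset T$, $\ \nu_n(I)\prec|I|/n+h^{3/2}n^{-1/2}$. In particular, $\|\nu_n\|_T\prec t/n$.*

*Proof.* Put $A_I(z)=\int_IG(\beta(\tau)+z)\,d\tau$. An observation enters this integral through the length of $I\cap[U^z,1)$. This length is Lipschitz in $z$, with derivative $f_x(U^z)x'1\{U^z\in I\}$. Hence
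$$A_I(z)-A_I(\tilde z)=\int_0^1M_n\big(I,\tilde z+s(z-\tilde z)\big)(z-\tilde z)\,ds.\tag{11}$$

Let $\tau_I$ be the left endpoint of $I$. Halve $I$ repeatedly until the pieces have length at most $2/n$, and at each stage form the sum of $A_{I'}(\hat\Delta(\tau_{I'}))$ over the pieces $I'$. By (11) and Lemmas 1 and 2, halving a piece of length $s$ changes the sum by $\prec\sqrt{s/n}\sqrt{s/n}=s/n$. Each of the $\mathcal O(\log n)$ stages thus costs $\prec|I|/n$.

On a final piece $I'$, replacing $\hat\Delta(\tau_{I'})$ by $\hat\Delta(\tau)$ changes the integrand by $\prec1/n$. Using (10), then (11) and the last displayed bound of Lemma 1, we get
$$\int_Ir\,d\tau=A_I(0)-A_I(\hat\Delta(\tau_I))+\mathcal O_\prec\Big(\frac{|I|}n\Big)=-M_n(I)\Delta_n(\tau_I)+\mathcal O_\prec\Big(\frac{|I|}n+\frac{h^{3/2}}{\sqrt n}\Big).$$

Apply the same halving to $M_n(I')\Delta_n(\tau_{I'})$. On a final piece the total variation of $M_n$ is $\prec1/n$, so
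$$\int_IM_n(d\tau)\Delta_n(\tau)=M_n(I)\Delta_n(\tau_I)+\mathcal O_\prec(|I|/n+n^{-2}).$$
Add the two relations, and use $H[\Delta_n]\prec1/n$ and $1/n\le h\le t$. $\square$

In Lemmas 4–6 we assume $t\ge n^{-a}$. If two concave functions agree near the non-empty compact set of maximizers of one of them, they have the same maximizers and the same maximum. Lemma 2 therefore gives the following locality property.

**(L)** W.o.p., for $y$ admissible for $\tau$, neither $V(y)$ nor $\partial V(y)$ changes if any of the terms $(x_i'b-Y_i)^+$ with $|U_i-\tau|>n^{-2/5}$ are replaced by $1\{U_i\le\tau\}(x_i'b-Y_i)$.

The function $V$ is piecewise linear. The next lemma says that, after averaging over $\tau$, it is nearly quadratic even on bounded scales. With $K_0=\sup|x|$, put
$$\xi(\tau,v)=n\{V(n\tau\bar x+v)-V(n\tau\bar x)-v'\hat\beta(\tau)\}-\tfrac12v'D(\tau)^{-1}v,$$
$$\Xi=\sup_{I\subset T,\ |v|\le K_0}\Big|\int_I\xi(\tau,v)\,d\tau\Big| .$$
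By (9), both $\xi$ and its Lipschitz constant in $v$ are $\prec1$.

**LEMMA 4.** *$E\,\Xi\prec n^{-c_0}$. Under (C), also $\Xi\prec n^{-c_0}$.*

*Proof.* Fix $I$ and $v$. For $\gamma=\pm\eta$ put
$$B_\gamma(y)=n\Big\{V(y+v)-V(y)-\frac{V(y+\gamma v)-V(y)}\gamma\Big\}.$$
By convexity,
$$B_\eta(n\tau\bar x)\le\xi(\tau,v)+\tfrac12v'D^{-1}v\le B_{-\eta}(n\tau\bar x).\tag{12}$$

*Step 1: removal of high and low frequencies.* On the ball $|y-n\tau\bar x|\le4n^{1/3}$, (9) shows that $B_\gamma\prec1$ and that $B_\gamma$ has Lipschitz constant $\prec1/\eta$. Let $|y_0-n\tau\bar x|\le n^{1/3}$ and $b_0\in\partial V(y_0)$. For almost every $y$ in the ball,
$$B_\gamma(y)=\frac{1-\gamma}2v'D^{-1}v+\int_0^1v'\{W(y+sv)-W(y+s\gamma v)\}\,ds,\tag{13}$$
where $W(y)=n(\nabla V(y)-b_0)-D^{-1}(y-y_0)\prec1+|y-y_0|^{1/2}$.

Take a real Schwartz function $\chi_1$ whose Fourier transform is $1$ for $|\theta|\le1$ and $0$ for $|\theta|\ge2$. Put $\chi_\lambda(y)=\lambda^p\chi_1(\lambda y)$ and $\chi=\chi_{1/\eta^2}-\chi_{\eta^2}$. In convolutions with $B_\gamma$ we restrict these kernels to $|y|\le n^{1/3}$; their mass outside this ball is negligible.

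The Lipschitz bound gives $B_\gamma*\chi_{1/\eta^2}(y_0)=B_\gamma(y_0)+\mathcal O_\prec(\eta)$. For bounded $u$,
$$\int(1+|y|^{1/2})\,|\chi_{\eta^2}(y+u)-\chi_{\eta^2}(y)|\,dy\le K\eta .$$
Moving the shifts in (13) to the kernel therefore gives $B_\gamma*\chi_{\eta^2}(y_0)=\frac12v'D^{-1}v+\mathcal O_\prec(\eta)$.

Let $m=\lfloor n^{1/4}\rfloor$, and let $\varrho$ be a sum of $m$ auxiliary independent variables, uniform on $(-1,1)$. Translating $\tau$ by $\varrho/n$ changes $\int_IB_\gamma(n\tau\bar x)\,d\tau$ by $\prec m/n$. Replacing the resulting shift $\varrho\bar x$ by $\varrho Ex$ costs $\prec m/(\eta\sqrt n)\le\eta$. Hence
$$\int_I\{B_\gamma(n\tau\bar x)-\tfrac12v'D^{-1}v\}\,d\tau=\int_I\Psi\,d\tau+\mathcal O_\prec(\eta),\tag{14}$$
where $\Psi(\tau)=E_\varrho\,(B_\gamma*\chi)(n\tau\bar x+\varrho Ex)\prec1$.

*Step 2: mixed moments of $\Psi$.* Fix $\tau_1<\dots<\tau_k$ in $T$. Among the last $m$ observations, call *free* those whose $U_i$ is farther than $n^{-2/5}$ from every $\tau_l$. W.o.p. there are at least $m/2$ of them. Condition on the set of free indices and on all the other observations. The free observations are then i.i.d. With independent copies $\varrho_l$ of $\varrho$, put
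$$\zeta_l=\sum_{i\text{ free}}x_i(\tau_l-1\{U_i\le\tau_l\})+\varrho_lEx .$$

Let $B^0_\gamma$ be $B_\gamma$ with $V$ computed from the non-free observations only, and let $X^0$ be the sum of their regressors. The functions $\Gamma_l(y)=B_\gamma^0(\tau_lX^0+y)1\{|y|\le2n^{1/3}\}$ are fixed by the conditioning. By (L) they are $\prec1$, and w.o.p.
$$\Psi(\tau_l)=E_{\varrho_l}(\Gamma_l*\chi)(\zeta_l)$$
up to a negligible error.

The $L^1$-norms of the $\Gamma_l$ are at most $n^K$. By Fourier inversion, $E\prod_l\Psi(\tau_l)$ is therefore negligible whenever the conditional characteristic function of $(\zeta_1,\dots,\zeta_k)$ is uniformly negligible on the set
$$\eta^2\le|\theta_l|\le2\eta^{-2},\qquad l=1,\dots,k.\tag{15}$$

Let $\varphi$ be the characteristic function of $x$. Put $\tau_0=0$ and $\tau_{k+1}=1$, and let $p_j$ be the probability that a free $U_i$ lies in $(\tau_j,\tau_{j+1})$. The modulus of the conditional characteristic function is at most
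$$\Big(\sum_{j=0}^kp_j|\varphi(\vartheta_j)|\Big)^{m/2}\ \prod_{l=1}^k\Big|\frac{\sin\theta_l'Ex}{\theta_l'Ex}\Big|^m,\qquad\vartheta_j=\sum_{l=1}^k\tau_l\theta_l-\sum_{l>j}\theta_l.\tag{16}$$
Note that $\vartheta_l-\vartheta_{l-1}=\theta_l$.

*Step 3: an arbitrary design, with $k=2$.* By the differentiation theorem for measures, almost every design point $z$ satisfies $\Pr(|x-z|\le s)\ge c(z)s^p$ for $s\le1$, with $c(z)>0$. Choose such points $z_0,\dots,z_d$ that affinely span the support. The vectors $e_i=(z_i-z_0)/2\pi$ and $Ex$ then span $\mathbb R^p$.

Call $(\tau_1,\tau_2)$ *good* if $\tau_2-\tau_1\ge\eta$ and
$$\operatorname{dist}(k_1\tau_1+k_2\tau_2,\mathbb Z)>3\eta^5$$
for all non-zero integer vectors with $|k_l|\le K\eta^{-2}$. The other pairs have measure at most $K\eta$. For a good pair every $p_j$ is at least $\eta/2$. On the set (15) there are two cases.

Suppose that $\operatorname{dist}(\vartheta_j'e_i,\mathbb Z)\ge\eta^5$ for some $i,j$. In the formula $1-|\varphi(\vartheta_j)|^2=E(1-\cos\vartheta_j'(x_1-x_2))$, restrict $x_1$ and $x_2$ to the balls of radius $\eta^8$ about $z_i$ and $z_0$. This shows that the sum in (16) is at most $1-c\eta^{16p+11}\le1-cn^{-1/8}$. Hence (16) is negligible.

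Otherwise, for each $i$, the numbers $\theta_l'e_i$ lie within $2\eta^5$ of integers $k_l$. Then $k_1\tau_1+k_2\tau_2$ lies within $3\eta^5$ of an integer, and goodness forces $k_1=k_2=0$. Thus $|\theta_l'e_i|\le2\eta^5$ for all $i$, and (15) gives $|\theta_l'Ex|\ge c\eta^2$. Now the product in (16) is negligible.

It follows that $E(\int_I\Psi)^2\prec\eta$. By (12) and (14), also $E(\int_I\xi)^2\prec\eta$. Take a grid of mesh $s=\eta^{1/(p+4)}=n^{-c_0}$ for $v$ and the endpoints of $I$. Then
$$E\,\Xi\prec s+(s^{-p-2}\eta)^{1/2}=2n^{-c_0}.$$

*Step 4: condition (C), with any even $k$.* By (C) and (A1), $1-|\varphi(\theta)|\ge c\min(1,|\theta^w|^2)$, where $\theta^w$ is $\theta$ without its first coordinate. Suppose that some $\tau_l$ is at distance at least $\eta$ from the others, so that $p_{l-1},p_l\ge\eta/2$.

If $|\theta_l^w|\ge\eta^5$, one of $\vartheta^w_{l-1},\vartheta^w_l$ has norm at least $\eta^5/2$. If not, $|\theta_l'Ex|\ge\eta^2/2$. In both cases (16) is negligible.

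The tuples without such an isolated point have measure $\mathcal O(\eta^{k/2})$. Hence $E(\int_I\Psi)^k\prec\eta^{k/2}$ for every even $k$, and so $\int_I\Psi\prec\eta^{1/4}$. The same grid gives $\Xi\prec n^{-c_0}$. $\square$

Divide $T$ into intervals $I_j$ of equal length $\ell\asymp n^{-2c_0/3}$. Thus $n^{-1/4}\le\ell\le t/2$ for large $n$. Let $I_j^+$ be the concentric interval of length $3\ell$. Let $\mathcal G_j$ be generated by all the $x_i$, the set $\mathcal I_j=\{i:U_i\in I_j^+\}$, and the $U_i$ with $i\notin\mathcal I_j$.

**LEMMA 5.** *We have*
$$E[\nu_n(I_j)\mid\mathcal G_j]\prec\ell^{1/2}n^{-5/4}+n^{-1}E[\Xi\mid\mathcal G_j].$$
*Moreover, $|E[\nu_n(I_j)\mid\mathcal G_j]|\le K\ell/n$ w.o.p.*

*Proof.* Drop the index $j$, write $E^*$ and $\Pr^*$ for conditioning on $\mathcal G$, and let $\tau\in I$. Conditionally, the $U_i$ with $i\in\mathcal I$ are independent and uniform on $I^+$. W.o.p. there are at most $6n\ell$ of them. For these indices put $\pi_i(b)=\Pr^*(Y_i\le x_i'b)$ and $\pi(\tau)=\Pr^*(U_i\le\tau)$. Define
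$$\bar S(b)=E^*S_n(b),\qquad\bar\Delta=E^*\Delta_n,\qquad d(\tau)=E^*[\bar S(\hat\beta(\tau))-\tau\bar x],$$
$$\bar D(\tau)=\frac1{3n\ell}\sum_{i\in\mathcal I}f_{x_i}(\tau)x_ix_i',\qquad\lambda(\tau)=\frac1{3n\ell}\sum_{i\in\mathcal I}f_{x_i}(\tau)(x_i'D^{-1}x_i)\,x_i .$$

*Step 1: reduction to $d$.* For $|b-\beta(\tau)|\le c\ell$ we have $\pi_i(b)=(F_{x_i}(x_i'b)-\inf I^+)/(3\ell)$, and the other terms of $\bar S$ are constant. So $\bar S$ is smooth there, and its derivative at $\beta(\tau)$ is $\bar D$. By (7), $\bar D-D\prec(n\ell)^{-1/2}$, and the second derivative at $\beta(\tau)$ is $H+\mathcal O_\prec(t^{-1}(n\ell)^{-1/2})$. The third derivative is at most $K/t^2$.

Taylor's formula, (10) and $t\ge\ell$ now give
$$\bar S(\hat\beta)-\tau\bar x=D(\Delta_n-\bar\Delta)+r+(\bar D-D)\Delta_n+\tfrac12H[\Delta_n]+\mathcal O_\prec(\ell^{-1/2}n^{-5/4}).$$
Given also $U_i=\tau$, the mean of $\Delta_n(\tau)$ is $\bar\Delta(\tau)+n^{-1}(\pi(\tau)-\frac12)D^{-1}x_i$. Therefore
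$$E^*\int_IM_n(d\tau)\Delta_n(\tau)=\int_I\Big\{(\bar D-D)\bar\Delta+\frac{\pi(\tau)-\frac12}n\lambda\Big\}d\tau .$$
Combining the last two displays, we obtain
$$E^*\nu_n(I)=\int_I\Big\{d+\frac{\pi(\tau)-\frac12}n\lambda\Big\}d\tau+\mathcal O_\prec(\ell^{1/2}n^{-5/4}).\tag{17}$$

*Step 2: leaving one observation out.* Put $y=n\tau\bar x$, and take $a_i$ from (8) with $b=\hat\beta(\tau)$. W.o.p.,
$$\bar S(\hat\beta)-\tau\bar x=\frac1n\sum_{i\in\mathcal I}x_i(\pi_i(\hat\beta)-a_i).$$
Let $V_i$ be $V$ without the $i$th observation. For $s\in[0,1]$ choose $b_i(s)\in\partial V_i(y-sx_i)$ without using $U_i$. By (8), $\hat\beta\in\partial V_i(y-a_ix_i)$. Lemma 2 for the reduced samples shows that $b_i(s)$ exists w.o.p. and that $b_i(s)-\hat\beta\prec1/n$.

Subdifferentials are monotone, so
$$x_i'b_i(s)\ge x_i'\hat\beta\ge Y_i\ \text{ for }s<a_i,\qquad x_i'b_i(s)\le x_i'\hat\beta\le Y_i\ \text{ for }s>a_i .$$
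For each $s$ the equality $Y_i=x_i'b_i(s)$ has probability zero. Hence $a_i=\int_0^11\{Y_i\le x_i'b_i(s)\}\,ds$. Integrating out $U_i$ gives, up to a negligible error,
$$d=-\frac1n\sum_{i\in\mathcal I}x_i\,E^*\int_0^1\{\pi_i(b_i(s))-\pi_i(\hat\beta)\}\,ds.\tag{18}$$

The difference in braces equals $(3\ell)^{-1}(f_{x_i}(\tau)+\mathcal O_\prec(h/t))\,x_i'(b_i(s)-\hat\beta)$. Put $\omega_i=\operatorname{sign}(\tau-U_i)$. If $|U_i-\tau|>n^{-2/5}$, then (L) gives $b_i(s)\in\partial V(y+(1\{U_i\le\tau\}-s)x_i)$. Consequently
$$n\int_0^1x_i'(b_i(s)-\hat\beta)\,ds=\omega_i\big\{\tfrac12x_i'D^{-1}x_i+\xi(\tau,\omega_ix_i)\big\}.$$
The number of remaining indices is $\prec n^{3/5}$, and for them both sides are $\prec1$. Since $E^*\omega_i=2\pi(\tau)-1$, we obtain
$$d+\frac{\pi(\tau)-\frac12}n\lambda=-\frac1{3n^2\ell}\sum_{i\in\mathcal I}f_{x_i}(\tau)\,x_i\,E^*[\omega_i\,\xi(\tau,\omega_ix_i)]+\mathcal O_\prec(n^{-7/5}/\ell).$$
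On $I$ the function $f_{x_i}$ has supremum and variation at most $K$, and $\omega_i$ changes sign at most once. Integration over $I$ and (17) prove the first assertion.

*Step 3: a bound without logarithms.* By (17) it suffices to prove $|d|\le K/n$. Let $v$ be a unit vector, and let $e$ be an auxiliary variable, uniform on the ball of radius $1/n$ about $v$. Repeat the derivation of (18) with $y=n\tau\bar x+e$ and with $b_e\in\partial V(y)$ in place of $\hat\beta$. It gives the same formula for $d_e=E^*[\bar S(b_e)-y/n]$.

Now $\partial V_i(y)$ and $\partial V_i(y-x_i)$ are almost surely singletons. Thus $\pi_i(b_i(s))$ and $\pi_i(b_e)$ both lie between $\pi_i(b_i(1))$ and $\pi_i(b_i(0))$. The mean difference of these two bounds is
$$\Pr{}^*\big(x_i'b_i(1)<Y_i<x_i'b_i(0)\big).$$
On this event $0<a_i<1$, because $a_i\in\{0,1\}$ would give $b_e=b_i(a_i)$ and contradict (8). At most $p$ of the $a_i$ lie in $(0,1)$, so $|d_e|\le K/n$.

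By (9), $b_e-\hat\beta\prec1/n$, and therefore $D^{-1}(d_e-d)=E^*(b_e-\hat\beta)+\mathcal O(1/n)$. Monotonicity gives $e'(b_e-\hat\beta)\ge0$, whence $v'(b_e-\hat\beta)\ge-1/n$. Thus $v'D^{-1}d\le K/n$. Take for $v$ the coordinate vectors and their negatives. $\square$

**LEMMA 6.** *W.o.p. $\|\nu_n\|_T\le K/n$, and $E\|\nu_n\|_T\prec n^{-1-c_0/3}$. Under (C), also $\|\nu_n\|_T\prec n^{-1-c_0/3}$.*

*Proof.* Restrict $j$ to one residue class modulo $3$, so that the $I_j^+$ do not overlap. Condition on all the $x_i$, on the sets $\mathcal I_j$ of this class, and on the $U_i$ outside their union. The groups $\{U_i:i\in\mathcal I_j\}$ are then independent.

By (L) and the tie-breaking rule, $\nu_n(I_j)$ agrees w.o.p. with a function of the $j$th group alone. Truncate this function at the bound $\mathcal O_\prec(\ell/n)$ of Lemma 3. Its conditional mean is its mean given $\mathcal G_j$. By Hoeffding's inequality, all partial sums of the centred variables are $\prec\ell^{-1/2}\ell/n$.

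Any interval in $T$ consists of consecutive $I_j$ and at most two fragments, to which Lemma 3 applies. Hence
$$\|\nu_n\|_T\le\sum_j\big|E[\nu_n(I_j)\mid\mathcal G_j]\big|+\mathcal O_\prec(\sqrt\ell/n).$$
There are at most $1/\ell$ terms, and $\sqrt\ell+\ell^{-1/2}n^{-1/4}+n^{-c_0}/\ell\le Kn^{-c_0/3}$. All three assertions follow from Lemmas 4 and 5. $\square$

**Proof of Theorem 1(I).** We return to the original scale of $Y$. Let $t_0$ be the smallest power of $2$ not less than $n^{-1+a}$. By (5) and Lemma 6, the blocks with $t\ge n^{-a}$ contribute $\mathcal O_P(n^{-1-c_0/7})$ to $R_n-Q_n$. By (5) and Lemma 3, those with $t_0\le t<n^{-a}$ contribute $\mathcal O_\prec(n^{-1-a\varepsilon})$. It remains to treat $(0,t_0)$.

Let $\psi_T$ and $g_T$ be the parts of the integrals (1) over $T$, and put $e_t(u)=t+1\{u\le2t\}$. On $T$,
$$|\Delta_z|\le Kq(t)e_t(u),\qquad |M_z|(T)\le \frac{Ke_t(u)}{q(t)},\qquad |H|\le \frac K{tq(t)^2}.$$
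Therefore
$$|\psi_T(z)|\le Kt^\varepsilon e_t(u),\qquad|g_T(z,\tilde z)|\le Kt^{\varepsilon-1}e_t(u)e_t(\tilde u).\tag{19}$$
So the parts of the linear term and of $Q_n$ coming from $(0,t_0)$ have a majorant, not depending on $J$, with mean at most
$$K\sum_{t<t_0}(t^{1+\varepsilon}+t^\varepsilon/n)\le Kt_0^{1+\varepsilon}.$$
By Fubini's theorem and (A3), also $\int_0^{t_0}|J|\,|\beta-\beta(t_0)|\,d\tau\le Kt_0^{1+\varepsilon}$.

Put $u_0=n^{-1-a}$. With probability tending to one, all the residuals $r_i=Y_i-x_i'\beta(u_0)$ are non-negative. For $\tau\le t_0$ and $z=\hat\beta(\tau)-\beta(u_0)$, comparison with $z=0$ then gives
$$\sum_i(x_i'z-r_i)^+\le n\tau\,\bar x'z.\tag{20}$$
In particular, $\bar x'z\ge0$. Since $\bar x\to Ex$, (A1) yields $E(x'z)^+=\frac12(E|x'z|+Ex'z)\ge2c|z|$ for all such $z$, the expectation being over $x$ only.

For a constant $A\ge1$, keep in (20) only the indices with $U_i\le At_0$. Their number is $(1+o_P(1))Ant_0\to\infty$. Their regressors are i.i.d., and their residuals are at most $K\Lambda$, where $\Lambda=\int_{u_0}^{At_0}q$. By the uniform law of large numbers, with probability tending to one,
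$$A(c|z|-K\Lambda)\le K|z|,$$
where $c$ and $K$ do not depend on $A$. For large $A$ this gives $\sup_{\tau\le t_0}|\hat\beta(\tau)-\beta(t_0)|\le K\Lambda$.

Integrating the bound on $\ddot\beta$ in (A2) shows that $\Lambda\le Kn^{Ca}t_0q(t_0)$, with $C$ independent of $a$. By (A3),
$$\int_0^{t_0}|J|\,|\hat\beta-\beta(t_0)|\,d\tau=\mathcal O_P(n^{Ca}t_0^{1+\varepsilon}).$$
Choose $a$ so small that $a(C+1+\varepsilon)\le\varepsilon/2$. Then $(0,t_0)$ contributes $\mathcal O_P(n^{-1-\varepsilon/2})$. All the bounds depend on $J$ only through the constants in (A3), and (2) follows. $\square$

**Proof of Theorem 1(II).** Summing (19) over the blocks shows that $\psi$ is bounded, $E|g(Z_1,Z_2)|^2<\infty$ and $E|g(Z_1,Z_1)|<\infty$. Since $\Delta_z$ and $M_z$ are centred, $\psi$ is centred and $g$ is centred in each argument. For centred square-integrable kernels of this kind, the theorem of Dynkin and Mandelbaum [5] states that
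$$\Big(n^{-1/2}\sum_i\psi(Z_i),\ n^{-1}\sum_{i\ne k}g(Z_i,Z_k)\Big)\to\big(\mathcal W_1(\psi),\mathcal W_2(g)\big)$$
in distribution. The diagonal part of $nQ_n$ tends to $Eg(Z_1,Z_1)$. This mean equals $\kappa$, because $\Delta_z(u)=(u-\frac12)D^{-1}x$ and $E\Delta_Z\Delta_Z'=\tau(1-\tau)D^{-1}\Sigma D^{-1}$. Together with (2), this proves (3).

Suppose that $\mathcal W_2(g)$ is constant. Then $g(z,\tilde z)+g(\tilde z,z)=0$ almost everywhere. Take a continuity point $\tau$ of $J$ with $J(\tau)\ne0$, and let $(u,\tilde u)$ approach $(\tau,\tau)$ from the two sides of the diagonal. Only the atoms of $M_z$ and $M_{\tilde z}$ produce a discontinuity, and the two limits differ by
$$J(\tau)\,(x'D^{-1}\tilde x)\,D^{-1}(f_x\,x-f_{\tilde x}\,\tilde x).$$
This vanishes for almost all pairs $x,\tilde x$, and by continuity for all pairs in the support. Thus any two design points are parallel or orthogonal with respect to $D(\tau)^{-1}$. The support therefore lies in $p$ lines through the origin. $\square$

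**Proof of Theorem 2.** Only finitely many fixed blocks occur, and $g$ is bounded. Consider
$$T_n=\frac1n\sum_iv'\psi(Z_i)+\frac1{n(n-1)}\sum_{i\ne k}v'g(Z_i,Z_k).$$
This is a centred U-statistic of degree two with a bounded kernel and $\sigma>0$. For such a statistic, the distribution function of $\sqrt nT_n/\sigma$ is uniformly within $\mathcal O(n^{-1/2})$ of $\Phi$ (Callaert and Janssen [2]). If $v'\psi(Z_1)$ is non-lattice, this distribution function has the expansion (4) with $\kappa=0$ (Jing and Wang [9]).

The non-lattice condition holds here. For fixed $x$, the function $v'\psi(x,u)$ is continuous in $u$ and has mean zero. Since $\sigma>0$, it is non-constant for a set of $x$ of positive probability.

By (5) and Lemma 6, $|v'(L_n-\mu)-T_n|\le K/n$ w.o.p., which proves (I). Under (C), Lemma 6 and Hoeffding's inequalities for means and U-statistics give
$$v'(L_n-\mu)=T_n+\frac{v'\kappa}n+\mathcal O_\prec(n^{-1-c_0/3}).$$
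Shifting the argument in the expansion for $T_n$ proves (II). $\square$
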